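# Short Principles, Long Updates: Axioms, Complexity and Succinctness for Logics of Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belardinelli and Bolander (2023) model selective attention in dynamic epistemic logic (DEL). They propose an axiomatization, show that their syntactic event models can be exponentially smaller than standard ones, and conjecture that they can also be smaller than generalized arrow updates. We prove this conjecture and extend it from updates to whole formulas. There is a one-agent formula of size $O(n)$, containing one syntactic event model, whose shortest equivalent in DEL with edge-conditioned event models has size $2^{\Theta(n)}$. Edge-conditioned models include standard event models and generalized arrow updates, and may be composed and nested freely. The bound needs no complexity assumption. It concerns equivalence over arbitrary Kripke models, in languages without postconditions or nondeterministic choice. We also show that the proposed belief axiom is unsound and, for attention without defaults, give a sound and complete system with schemata of constant size. Satisfiability in this logic is PSPACE-complete over arbitrary Kripke models, and NEXPTIME-complete over K45, KD45 and S5 models, already for one agent.

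**Keywords:** Dynamic Epistemic Logic; Attention; Syntactic Event Models; Arrow Updates; Succinctness; Complexity

## 1 Introduction

Two people can watch the same scene and leave with different beliefs, because they attended to different parts of it. In a well-known experiment, many viewers who were counting basketball passes failed to notice a person in a gorilla suit [17]. The rule behind such a belief change is short: one learns what one attends to. The list of cases it covers is long, since any part of the scene may have been the attended one.

Belardinelli and Bolander [2] bring this contrast into Dynamic Epistemic Logic (DEL). Extending the all-or-nothing attention of [5], they define exponentially large event models by a few *edge principles*. Their two main results are an axiomatization and a succinctness theorem. The latter says that *syntactic event models*, which express edge principles as formulas, can be exponentially smaller than any equivalent standard event model. They conjecture an advantage also over the generalized arrow updates of Kooi and Renne [13]. Belardinelli, Bolander and Watzl [3] have since shown that *edge-conditioned event models* are at least as succinct as both standard event models and generalized arrow updates. These are therefore the stronger competitor, and we compare against them.

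We first revisit the axiomatization. The belief axiom of [2], which has one case for each set of revealed atoms, is not valid. We show that a revelation can be split into revelations of single literals, and obtain a sound and complete system whose belief axiom has two cases (Theorem 4.2). We then determine the complexity of satisfiability over arbitrary, K45, KD45 and S5 models (Theorem 4.3). Both results concern attention without defaults.

Next we prove the conjecture. A syntactic event model of size $O(n)$ can require $2^n$ events in any *sequence* of edge-conditioned event models simulating it (Proposition 5.3). This still leaves open that every statement about such an update has a short paraphrase that does not simulate it. Our main result excludes this for a second family of syntactic event models: a formula of size $O(n)$ has no edge-conditioned equivalent of size below $(2^n/10)^{1/3}$ (Theorem 5.11). As in [2, 3], Kripke models are arbitrary, and there are no postconditions and no nondeterministic choice.

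## 2 Propositional Attention

### 2.1 Language

Let $Ag$ and $At$ be finite sets of agents and propositional atoms, and let $H=\{\mathsf h_ap : a\in Ag,\ p\in At\}$. The *static language* is given by
$$\psi::=\top\mid p\mid \mathsf h_ap\mid\neg\psi\mid\psi\wedge\psi\mid B_a\psi .$$
Here $\mathsf h_ap$ says that $a$ attends to whether $p$, and $B_a\psi$ that $a$ believes $\psi$. We write $\hat B_a$ for $\neg B_a\neg$. The language $\mathcal L_C$ adds formulas $[\mathcal C]\psi$, where $\mathcal C$ is an event model as defined below. Its conditions may be any previously formed formulas of $\mathcal L_C$.

### 2.2 Kripke Models and Dynamics

**Definition 2.1 (Kripke Model).** A Kripke model $\mathcal M=(W,R,V)$ has a finite nonempty set of worlds $W$, relations $R_a\subseteq W^2$ for $a\in Ag$, and a valuation $V:W\to\mathcal P(At\cup H)$. We write $R_a[w]$ for the set of $a$-successors of $w$.

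A model is *K45* if its relations are transitive and Euclidean, *KD45* if they are also serial, and *S5* if they are equivalence relations. It is *attention introspective* if $w$ and $v$ agree on all atoms $\mathsf h_ap$ whenever $v\in R_a[w]$.

**Definition 2.2 (Edge-Conditioned Event Model, [3]).** An edge-conditioned event model $\mathcal C$ consists of a finite nonempty set $E$ of events, a precondition $pre(e)$ for each event, a set $E_d\subseteq E$ of designated events, and for each agent a finite set $Q_a$ of *edges* $(e{:}\alpha,f{:}\beta)$. Here $e,f\in E$, and the formulas $\alpha$ and $\beta$ are the source and target condition. The *conditions* of $\mathcal C$ are its preconditions, source conditions and target conditions.

*Standard event models* are the case where all source and target conditions are $\top$. *Generalized arrow updates* are the case where all preconditions are $\top$ and one event is designated.

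**Definition 2.3 (Product Update and Satisfaction).** The worlds of $\mathcal M\otimes\mathcal C$ are the pairs $(w,e)$ with $w\vDash pre(e)$, and $(w,e)$ has the valuation of $w$. It $a$-accesses $(v,f)$ iff $v\in R_a[w]$ and some $(e{:}\alpha,f{:}\beta)\in Q_a$ has $w\vDash\alpha$ and $v\vDash\beta$.

We call $\mathcal C$ *applicable* at $w$ if exactly one $e\in E_d$ has $w\vDash pre(e)$. In that case $(\mathcal M,w)\otimes\mathcal C=(\mathcal M\otimes\mathcal C,(w,e))$. The formula $[\mathcal C]\psi$ holds at $w$ iff $\mathcal C$ is not applicable there or this update satisfies $\psi$. The other clauses are the usual ones.

We use the standard facts that formulas are invariant under bisimulation and that updates preserve bisimilarity [4, 7]. They extend to edge conditions by the usual simultaneous induction.

The *size* $|\psi|$ counts symbols, an atom being one symbol as in [2]. We put $|[\mathcal C]\psi|=1+|\mathcal C|+|\psi|$, where $|\mathcal C|$ is the total size of all occurrences of conditions in $\mathcal C$. Thus $\mathcal C$ has at most $|\mathcal C|$ events and at most $|\mathcal C|$ edges.

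## 3 Principles for Attention Dynamics

### 3.1 The Existing Model

**Definition 3.1 (Event Model $\mathcal F(\varphi)$, [2]).** Let $\varphi$ be a conjunction containing one literal $\ell(p)$ for each $p$ in a set $At(\varphi)\subseteq At$. The events of the standard event model $\mathcal F(\varphi)$ are the conjunctions obtained by choosing $P\subseteq At(\varphi)$ and including, for each $p\in P$, the literal $\ell(p)$ and one of $\mathsf h_ap,\neg\mathsf h_ap$ for every agent $a$. Each event is its own precondition, and those with $P=At(\varphi)$ are designated. There is an $a$-edge from $e$ to $f$ iff for all $p\in At(\varphi)$:

- ATTENTIVENESS: if $e$ contains $\mathsf h_ap$, then $f$ contains $\mathsf h_ap$ and $\ell(p)$;
- INERTIA: if $e$ does not contain $\mathsf h_ap$, then $f$ does not contain $\ell(p)$.

We abbreviate $[\mathcal F(\varphi)]$ to $[\varphi]$. The *language of propositional attention* $\mathcal L_F$ extends the static language with these modalities only.

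### 3.2 Composing Revelations

After any number of revelations, it suffices to remember one set of atoms at each world.

**Definition 3.2 (Context Model).** For $S\subseteq At$, put $S_a(w)=\{p\in S: w\vDash\mathsf h_ap\}$. A world $v$ is *$(a,S)$-compatible* with $w$ if, for all $p\in S_a(w)$, it satisfies $\mathsf h_ap$ and agrees with $w$ on $p$. Both notions depend only on valuations.

The model $\mathcal M^*$ has worlds $(w,S)$, for $w\in W$ and *contexts* $S\subseteq At$, with the valuation of $w$. The $a$-successors of $(w,S)$ are the pairs $(v,S_a(w))$ such that $v\in R_a[w]$ is $(a,S)$-compatible with $w$.

Clearly $(\mathcal M^*,(w,\emptyset))$ is bisimilar to $(\mathcal M,w)$.

**Lemma 3.3.** *$\mathcal F(\varphi)$ is applicable exactly where $\varphi$ holds. If $w\vDash\varphi$, then $(\mathcal M^*,(w,S))\otimes\mathcal F(\varphi)$ is bisimilar to $(\mathcal M^*,(w,S\cup At(\varphi)))$. Hence*
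$$(w,S)\vDash[\varphi]\psi\quad\text{iff}\quad w\nvDash\varphi\ \text{ or }\ (w,S\cup At(\varphi))\vDash\psi. \tag{1}$$

*Proof.* In any model, an event true at $w$ is determined by $w$ and its set $P$. Such an event exists iff $w\vDash\ell(p)$ for all $p\in P$. This proves the first claim, and lets us name the worlds of an update by pairs $(w,P)$.

For $(w,P)$ to $a$-access $(v,P')$, ATTENTIVENESS requires that $P_a(w)\subseteq P'$ and that $v\vDash\mathsf h_ap$ for all $p\in P_a(w)$. INERTIA requires $P'\subseteq P_a(w)$. The pair $(v,P_a(w))$ exists iff $v$ agrees with $w$ on $P_a(w)$. So the $a$-successors of $(w,P)$ are the pairs $(v,P_a(w))$ such that $v\in R_a[w]$ is $(a,P)$-compatible with $w$.

Apply this description to the update of $\mathcal M^*$. We have $(S\cup P)_a(w)=S_a(w)\cup P_a(w)$, and compatibility for $S\cup P$ amounts to compatibility for both $S$ and $P$. Linking $((w,S),P)$ to $(w,S\cup P)$ therefore gives a bisimulation. ∎

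## 4 Axiomatization

The belief axiom in Table 1 of [2] is
$$[\varphi]B_a\psi\leftrightarrow\Big(\varphi\to\bigvee_{S\subseteq At(\varphi)}\big(\alpha_S\to B_a[\textstyle\bigwedge_{p\in S}\ell(p)]\psi\big)\Big),$$
where $\alpha_S$ says that $S$ is exactly the part of $At(\varphi)$ to which $a$ attends.

*Example 4.1.* Let $\varphi=p$ and $\psi=\bot$. At every world some $\alpha_S$ is false, so the right-hand side is a tautology. But $[p]B_a\bot$ fails at a single reflexive world satisfying $p\wedge\mathsf h_ap$.

Changing the disjunction to a conjunction does not suffice. Suppose that $w\vDash p\wedge\mathsf h_ap$ and that its only $a$-successor satisfies $p\wedge\neg\mathsf h_ap$, so the agent wrongly believes that she is distracted. ATTENTIVENESS removes that successor. Hence $[p]B_a\bot$ holds at $w$, whereas $B_a[p]\bot$ does not.

A valid axiom with exponentially many cases follows from Theorems 1 and 2 of [3]. Lemma 3.3 lets us manage with two cases.

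**Table 1.** The logic of propositional attention. Here $\ell$ is $p$ or $\neg p$, with $p\in At$.

| | |
|---|---|
| Base | Propositional tautologies and $B_a(\psi\to\chi)\to(B_a\psi\to B_a\chi)$ |
| Empty | $[\top]\psi\leftrightarrow\psi$ |
| Split | $[\ell\wedge\varphi]\psi\leftrightarrow[\ell][\varphi]\psi$, for $p\notin At(\varphi)$ |
| Atom | $[\ell]x\leftrightarrow(\ell\to x)$, for $x\in At\cup H\cup\{\top\}$ |
| Negation | $[\ell]\neg\psi\leftrightarrow(\ell\to\neg[\ell]\psi)$ |
| Conjunction | $[\ell](\psi\wedge\chi)\leftrightarrow([\ell]\psi\wedge[\ell]\chi)$ |
| Belief | $[\ell]B_a\psi\leftrightarrow\big(\ell\to((\mathsf h_ap\to B_a(\mathsf h_ap\to[\ell]\psi))\wedge(\neg\mathsf h_ap\to B_a\psi))\big)$ |
| Rules | Modus ponens, necessitation for $B_a$, and replacement of provable equivalents anywhere except inside a revealed conjunction |

**Theorem 4.2.** *Table 1 is sound and complete for $\mathcal L_F$ over arbitrary Kripke models.*

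*Proof. Soundness:* The base axioms and the rules are standard. The axioms from Empty to Conjunction follow directly from (1). For Belief, assume $w\vDash\ell$, since otherwise both sides hold. The left-hand side then says that $(w,\{p\})\vDash B_a\psi$. If $w\nvDash\mathsf h_ap$, this means that $(v,\emptyset)\vDash\psi$ for all $v\in R_a[w]$, that is, $w\vDash B_a\psi$. If $w\vDash\mathsf h_ap$, it means that $(v,\{p\})\vDash\psi$ for all $v\in R_a[w]$ satisfying $\mathsf h_ap\wedge\ell$. By (1), this is $w\vDash B_a(\mathsf h_ap\to[\ell]\psi)$.

*Completeness:* By Empty and Split, every formula is provably equivalent to one that reveals only single literals. For static $\psi$, induction on $\psi$ with the last four axioms shows that $[\ell]\psi$ is provably equivalent to a static formula. Replacing innermost dynamic subformulas one at a time thus yields a static equivalent of any formula. Completeness of multi-agent K for finite models [4] finishes the proof. ∎

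We now measure the cost of reasoning in this logic. The atoms and agents are part of the input, and $[\varphi]$ is written by giving $\varphi$. A restriction to a class of models applies to the initial model.

**Theorem 4.3.** *Satisfiability for $\mathcal L_F$ is*

1. *PSPACE-complete over arbitrary Kripke models;*
2. *NEXPTIME-complete over each of K45, KD45 and S5, with hardness already for one agent and belief operators nested to depth two;*
3. *NP-complete for one agent over the attention introspective models in each of these three classes.*

*Proof.* Let $\theta$ be the input formula.

*Part 1.* Hardness is inherited from K [14]. For membership, a *demand* $(\psi,S,b)$ asks that the subformula occurrence $\psi$ have truth value $b$ in context $S$. The following nondeterministic procedure decides whether some world with a given valuation $\nu$ meets a given set of demands on non-overlapping occurrences.

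By (1), the value of a demanded $\psi$ is determined by $\nu$ and the values of its outermost belief subformulas. Each of these has a unique context, namely $S$ together with the atoms revealed above it in $\psi$. Guess their values, and reject if a demand is violated. For each $(B_a\chi,S)$ guessed false, guess a valuation $\nu'$ that is $(a,S)$-compatible with $\nu$. Recurse on $\nu'$ with these demands:

- $(\chi,S_a(\nu),\text{false})$;
- $(\chi',S'_a(\nu),\text{true})$ for each $(B_a\chi',S')$ guessed true such that $\nu'$ is $(a,S')$-compatible with $\nu$.

A model of the demands supplies successful guesses. Conversely, attach the models given by the recursive calls below a new root with valuation $\nu$, each by the relevant agent. This realizes all guessed values. Occurrences remain non-overlapping, so each call stores polynomially many bits, and the recursion depth is at most $|\theta|$. Start with a guessed $\nu$ and the demand $(\theta,\emptyset,\text{true})$, and apply Savitch's theorem.

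*Part 2, membership.* We define a static formula $\tau(\psi,S)$ that holds at $w$ iff $(w,S)\vDash\psi$. The translation fixes atoms, commutes with Boolean connectives, and has
$$\tau([\varphi]\psi,S)=\varphi\to\tau(\psi,S\cup At(\varphi)),$$
$$\tau(B_a\psi,S)=\bigwedge_{P\subseteq S}\bigwedge_\sigma\Big(\big(\sigma\wedge\bigwedge_{p\in S\setminus P}\neg\mathsf h_ap\big)\to B_a(\sigma\to\tau(\psi,P))\Big).$$
Here $\sigma$ ranges over the conjunctions $\bigwedge_{p\in P}(\mathsf h_ap\wedge\pm p)$. The formula $\tau(\theta,\emptyset)$ has length $L=2^{O(|\theta|^2)}$ and modal depth $d\le|\theta|$.

Given a model of it in one of the three classes, we select a small one in the usual way (compare [10]). Build a tree whose nodes are labelled by worlds and inherit their valuations, starting from the satisfying world. Consider a node at depth less than $d$ with label $w$, and an agent $a$ other than the one that created the node. Agent $a$ creates a child labelled by a counterexample in $R_a[w]$ for each subformula $B_a\chi$ false at $w$. If $R_a[w]\ne\emptyset$, she also creates a child with an arbitrary label from that set. These children form a *cell*, to which we add the node itself in the S5 case. The node and these children $a$-access exactly the cell. Nodes at depth $d$ get a loop for each agent that did not create them.

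The result belongs to the same class. Since $R_a[v]=R_a[w]$ for $v\in R_a[w]$, a cell supplies the required counterexamples for its children as well as for their parent. Induction on formulas shows that a node at depth $i$ agrees with its label on all subformulas of modal depth at most $d-i$. There are at most $(|Ag|(L+1)+1)^d$ nodes. We can guess such a model and check $\tau(\theta,\emptyset)$ in exponential time.

*Part 2, hardness.* The following problem, truth of dependency quantified Boolean formulas, is NEXPTIME-complete [16]. Given a Boolean formula $\eta(x_1,\dots,x_n,y_1,\dots,y_m)$ and sets $D_j\subseteq\{1,\dots,n\}$, can each $y_j$ be chosen as a function of $(x_i)_{i\in D_j}$ so that $\eta$ always holds?

Take propositional atoms $p_i,p_i',y_j$. Read $x_i$ as $\mathsf h_ap_i$, and put $\varphi_D=\bigwedge_{i\in D}(p_i\wedge p_i')$. Let $\theta=\hat B_a\top\wedge B_a(\chi_1\wedge\chi_2\wedge\chi_3\wedge\eta)$, where
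$$\chi_1=\bigwedge_i\big(p_i\wedge p_i'\wedge(\mathsf h_ap_i\leftrightarrow\neg\mathsf h_ap_i')\big),$$
$$\chi_2=\bigwedge_i[\varphi_{\{1,\dots,i-1\}}](\hat B_ax_i\wedge\hat B_a\neg x_i),\qquad \chi_3=\bigwedge_j(y_j\to[\varphi_{D_j}]B_ay_j).$$

Suppose $\theta$ holds at $w$ in a K45 model. The set $R_a[w]$ is nonempty, and each of its members accesses exactly this set. By $\chi_1$, two members are $(a,At(\varphi_D))$-compatible iff they agree on $x_i$ for all $i\in D$. By $\chi_2$ and induction on $i$, every assignment to $x_1,\dots,x_i$ occurs in $R_a[w]$. By $\chi_3$, the value of $y_j$ there is a function of $(x_i)_{i\in D_j}$. These functions satisfy $\eta$.

Conversely, given such functions, take one world per assignment, with the valuation prescribed by $\chi_1$ and the functions. With the universal relation, this is an S5 model of $\theta$.

*Part 3.* Hardness is propositional. For membership, let $w\vDash\theta$. All worlds of $\{w\}\cup R_a[w]$ have the same attention atoms and the same successors. Whenever evaluation reaches an occurrence of $B_a\chi$, the current world satisfies all attended literals revealed above that occurrence. So the occurrence always quantifies over the members of $R_a[w]$ satisfying those literals, with their atoms as context. In particular, it has a single truth value.

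Keep $w$, one successor if there is one, and one counterexample for each false occurrence. This submodel has linear size and belongs to the same class. By induction on occurrences, it still satisfies $\theta$. Evaluating the occurrences from the inside out verifies this in polynomial time. ∎

For one agent, giving up attention introspection thus raises the complexity from NP to NEXPTIME.

## 5 Syntactic Event Models

By Lemma 3.3, $\mathcal F(\varphi)$ amounts to a sequence of single-literal revelations, and each of these has a small edge-conditioned description [3]. Can every short list of edge principles be replaced by a short sequence of updates in this way? If not, can we at least paraphrase what it says by a short formula? We answer both questions negatively. From now on there is a single agent $a$.

### 5.1 The Event Language

**Definition 5.1 (Syntactic Event Model, [2]).** *Event formulas* are built with Boolean connectives and $\Box$ from expressions $\mathsf e\Rightarrow\psi$ and $\psi\Rightarrow\mathsf e$. At an event $e$, these expressions say that $pre(e)\to\psi$, respectively $\psi\to pre(e)$, is valid. The box quantifies over accessible events.

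A *syntactic event model* is a triple $(\psi_E,\psi_a,\psi_{E_d})$ of event formulas, and its size is their total length. It induces the following standard event model, by which it acts on Kripke models. The events are the conjunctions of literals over $At\cup H$ that satisfy $\psi_E$ as isolated events, taken up to order and repetition. Each is its own precondition. The designated events are obtained likewise from $\psi_{E_d}$. The relation is the largest one making $\psi_a$ true at all events, or is empty if there is no largest one.

Write $\mathsf{has}(\ell)$ for $\mathsf e\Rightarrow\ell$. At a consistent event, this says that the event contains the literal $\ell$. Put $\mathsf{dec}(p)=\mathsf{has}(p)\vee\mathsf{has}(\neg p)$.

Our formulas $\psi_a$ will be conjunctions of *edge principles* $\alpha\to\Box\beta$ with $\alpha,\beta$ free of $\Box$. The largest relation then exists. It contains $(e,f)$ iff, for every principle, $e\vDash\alpha$ implies $f\vDash\beta$.

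Both lower bounds use Kripke models with three layers.

**Definition 5.2 (Layered Models).** Fix a set $U$ of valuations, a *middle valuation* and a *root valuation*. We identify

- $u\in U$ with a world that has valuation $u$ and no successors, called a *leaf*;
- $X\subseteq U$ with a world that has the middle valuation and whose successors are the leaves in $X$;
- $\mathcal X\subseteq\mathcal P(U)$ with a world that has the root valuation and whose successors are the members of $\mathcal X$.

Two worlds of the same layer are bisimilar only if they are equal. For events $e,f$ of an edge-conditioned event model, put
$$X\cdot f=\{u\in X:\text{ some edge }(f{:}\alpha,g{:}\beta)\text{ has }X\vDash\alpha\text{ and }u\vDash\beta\wedge pre(g)\}.$$
An edge $(e{:}\alpha,f{:}\beta)$ *takes $X$ to $X\cdot f$* if $X\vDash\beta\wedge pre(f)$. Let $\mathcal X\cdot e$ consist of the sets to which members of $\mathcal X$ are taken by edges $(e{:}\alpha,f{:}\beta)$ with $\mathcal X\vDash\alpha$.

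All copies of a leaf in an update are bisimilar to that leaf. Hence the updated worlds $(X,f)$ and $(\mathcal X,e)$, when they exist, are bisimilar to $X\cdot f$ and $\mathcal X\cdot e$. So a middle world can record which event occurred only by losing leaves.

### 5.2 Sequences of Updates

A sequence of event models *simulates* an always applicable update if, at every pointed Kripke model, it can be applied in order and gives a bisimilar result.

**Proposition 5.3 (Succinctness of Updates).** *For each $n\ge1$ there is an always applicable syntactic event model $\mathcal K_n$ of size $O(n)$, with one agent and $n$ propositional atoms, such that:*

1. *every sequence of edge-conditioned event models simulating $\mathcal K_n$ has at least $2^n$ events in total, even if repeated models are counted once;*
2. *a generalized arrow update with $2^n$ events simulates $\mathcal K_n$.*

*Proof.* Let $At=\{p_1,\dots,p_n\}$, and put
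$$\psi_E=\bigwedge_i\neg\mathsf{dec}(\mathsf h_ap_i),\qquad\psi_{E_d}=\psi_E\wedge\bigwedge_i\mathsf{dec}(p_i).$$
The events are the consistent conjunctions of propositional literals, and exactly one designated event holds at each world. With $\pi=\neg\mathsf{has}(\neg p_1)$, the edge principles are:

- CONTENT: $\pi\to\Box\bigvee_i\mathsf{dec}(p_i)$;
- DISSENT, for each $i$: $(\pi\wedge\mathsf{has}(p_i))\to\Box\neg\mathsf{has}(p_i)$ and $(\pi\wedge\neg\mathsf{has}(p_i))\to\Box\neg\mathsf{has}(\neg p_i)$.

*Part 1.* Take $U=\mathcal P(At)$, middle valuation $At$ and root valuation $\emptyset$, and update the root $\{U\}$. Its designated event contains $\neg p_1$, and so accesses all events. The events true at the middle world are the conjunctions $\bigwedge x$ for $x\subseteq At$. The event $\bigwedge x$ accesses exactly the nonempty conjunctions all of whose literals are false under $x$. A leaf $u$ satisfies one of these iff $u\ne x$. The update is therefore bisimilar to $\{U\setminus\{x\}:x\in U\}$.

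A simulating sequence must produce every $U\setminus\{x\}$ in the form $U\cdot f_1\cdots f_h$. Sets only shrink, so the first $f_i$ that changes $U$ already satisfies $U\cdot f_i=U\setminus\{x\}$. Each event of each model can serve only one $x$ in this way.

*Part 2.* Use the subsets of $At$ as events, and designate $At$. For every edge $(e,f)$ induced by $\mathcal K_n$, include the edge $(At(e){:}e,\ At(f){:}f)$, where $At(e)$ is the set of atoms in $e$. At each world, exactly one conjunction with a given set of atoms holds. So $(w,e)\mapsto(w,At(e))$ is an isomorphism between the two updates. ∎

This proves the conjecture of [2]. It also supplies a replacement for the one-agent example in Proposition 6.5 of that paper, whose disjunction of edge principles has no largest solution when $n\ge2$.

### 5.3 Whole Formulas

A formula can inspect a middle world before changing it, and can delete a few leaves in order to store information. We need a property for which even this is unsafe. We obtain it from a family of hash functions, using the following theorem of Spielman [18].

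*There is $c>0$ such that for every $n$ there is a linear map $G:\mathbb F_2^n\to\mathbb F_2^l$, with $l=O(n)$, that is computed by $O(n)$ binary XOR gates and sends each nonzero vector to a vector with at least $cn$ ones.*

The idea of deriving linear-size pairwise independent hashing from such codes is due to Ishai, Kushilevitz, Ostrovsky and Sahai [11]. We prove the version we need. Throughout, $n$ is sufficiently large and $q=2^n$.

**Lemma 5.4.** *There are $r=O(n)$, a set $U\subseteq\{0,1\}^r$ with $|U|=q^5$, and sets $T_\kappa\subseteq U$ indexed by keys $\kappa\in\{0,1\}^r$, such that:*

1. *a Boolean circuit with $O(n)$ gates of fan-in two decides whether $u\in T_\kappa$, given $\kappa$ and $u\in U$;*
2. *for a uniformly random key and distinct $u,u'\in U$, we have $\Pr[u\in T_\kappa]=1/q$ and $\Pr[u,u'\in T_\kappa]\le1/q^2$;*
3. *$|T_\kappa|=|U|/q$, and $|T_\lambda\setminus T_\kappa|\ge|U|/(2q)$ whenever $T_\lambda\ne T_\kappa$.*

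*Proof.* Repeat the outputs of $G$ a constant number of times, so that $Gz$ has at least $6n$ ones for $z\ne0$. Write $\odot$ for the coordinatewise product. For a uniformly random linear map $J:\mathbb F_2^{4n}\to\mathbb F_2^l$ and fixed nonzero $z,z'$, we have $\Pr[Gz\odot Jz'=0]\le2^{-6n}$. There are fewer than $2^{5n}$ such pairs, so some $J$ avoids all these equations. This $J$ is injective. Let $Y$ be its image, and put $r=l+n$ and $U=Y\times\mathbb F_2^n$. For $\kappa=(x,b)\in\mathbb F_2^l\times\mathbb F_2^n$, let
$$T_\kappa=\{(y,\ G^{\mathsf T}(x\odot y)+b):y\in Y\}.$$

Reversing the wires of a linear circuit computes the transposed map, since each matrix entry is the parity of a number of paths. This gives item 1.

For nonzero $y\in Y$, the map $x\mapsto G^{\mathsf T}(x\odot y)$ is onto, because its transpose $z\mapsto Gz\odot y$ is injective. So the values at two distinct points of $Y$ have a uniformly distributed difference, and the random shift $b$ makes them independent and uniform. Distinct elements of $U$ with the same first component never lie in the same $T_\kappa$. This gives item 2.

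Finally, each $T_\kappa$ is the graph of an affine map on $Y$, and distinct affine maps agree on at most half of $Y$. This gives item 3. ∎

Call $X\subseteq U$ a *transversal* if it meets every $T_\kappa$.

**Definition 5.5 (Syntactic Event Model $\mathcal G_n$).** Let $At$ consist of an atom $t$, data atoms $d_1,\dots,d_r$, key atoms $k_1,\dots,k_r$, and an atom $g_j$ for each gate of the circuit. Let $\gamma$ say that the truth values of $\mathsf{has}(d_i)$, $\mathsf{has}(k_i)$ and $\mathsf{has}(g_j)$ form an accepting computation. This is the usual Tseitin encoding, with one conjunct of constant size for each gate and one for the output. Put
$$\psi_E=\neg(\mathsf e\Rightarrow\bot)\wedge\mathsf{dec}(t)\wedge\bigwedge_i\mathsf{dec}(d_i),\qquad\psi_{E_d}=\psi_E\wedge\bigwedge_{p\in At\cup H}\mathsf{dec}(p).$$
The edge principles are:

- RETENTION, for each $i$: $(\mathsf{has}(t)\wedge\mathsf{has}(k_i))\to\Box\,\mathsf{has}(k_i)$ and $(\mathsf{has}(t)\wedge\neg\mathsf{has}(k_i))\to\Box\neg\mathsf{has}(k_i)$;
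- SELECTION: $\mathsf{has}(t)\to\Box\gamma$.

The model $\mathcal G_n$ has size $O(n)$ and is always applicable. Define
$$\theta_n=[\mathcal G_n]B_a\hat B_a\top.$$

We use the following layered models. The leaf $u\in U$ makes true the atoms $d_i$ with $u_i=1$, all key and gate atoms, and nothing else. The middle valuation makes exactly $t$ and the key atoms true. The root valuation is empty.

**Lemma 5.6.** *$\mathcal X\vDash\theta_n$ iff every member of $\mathcal X$ is a transversal.*

*Proof.* The *key* of an event records which $k_i$ it contains positively. The designated event at the root does not contain $t$, so it accesses all events. The events true at a middle world all contain $t$, and every key occurs among them.

Let $e$ be such an event, with key $\kappa$. It accesses exactly the events with key $\kappa$ that satisfy $\gamma$. An event true at the leaf $u$ must have data bits $u$, but may contain any selection of key and gate atoms. Hence $u$ satisfies an event accessible from $e$ iff $u\in T_\kappa$. The update of $\mathcal X$ is therefore bisimilar to $\{X\cap T_\kappa:X\in\mathcal X,\ \kappa\in\{0,1\}^r\}$. The formula $B_a\hat B_a\top$ says that none of these sets is empty. ∎

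We now examine what a short formula of $\mathcal L_C$ can detect, first at middle worlds and then at roots.

**Lemma 5.7.** *For every $\psi\in\mathcal L_C$ and $X\subseteq U$ there is $K\subseteq X$ with $|K|\le|\psi|$ such that every $Z$ with $K\subseteq Z\subseteq X$ agrees with $X$ on $\psi$.*

*Proof.* We use induction on $|\psi|$, for all $X$ at once. For atoms take $\emptyset$, and for Boolean connectives take unions. If $B_a\chi$ holds at $X$, it holds at all subsets. If it fails, let $K$ consist of one leaf of $X$ falsifying $\chi$.

For $[\mathcal C]\chi$, take the union of the sets for all conditions of $\mathcal C$ at $X$. If $\mathcal C$ is applicable at $X$ with event $f$, add the set for $\chi$ at $X\cdot f$. Any $Z$ between this union and $X$ agrees with $X$ on the conditions. So either $\mathcal C$ is applicable at neither, or it is applicable at both with event $f$ and $Z\cdot f=Z\cap(X\cdot f)$. In the latter case $Z\cdot f$ lies between the set chosen for $\chi$ and $X\cdot f$, and the induction hypothesis applies. ∎

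**Definition 5.8 (Test).** A *test* is a sequence $\rho=((\mathcal C_1,A_1),\dots,(\mathcal C_h,A_h),\chi)$, where $h\ge0$, each $A_i$ is a set of edges of the event model $\mathcal C_i$, and $\chi\in\mathcal L_C$. Its size is $\sum_i|\mathcal C_i|+|\chi|$. An *accepting run* on $X\subseteq U$ is a sequence $X=X_0,\dots,X_h$ such that some edge of $A_i$ takes $X_{i-1}$ to $X_i$ for each $i$, and $X_h\vDash\chi$. The test *accepts* $X$ if such a run exists.

**Lemma 5.9.** *For every $\psi\in\mathcal L_C$ and root $\mathcal X$ there is a set of at most $|\psi|$ tests, each of size at most $|\psi|$, such that:*

1. *none of them accepts a member of $\mathcal X$;*
2. *if $\mathcal Z\supseteq\mathcal X$ and none of them accepts a member of $\mathcal Z$, then $\mathcal Z$ agrees with $\mathcal X$ on $\psi$.*

*Proof.* We use induction on $|\psi|$. Atoms need no tests, and for Boolean connectives we take unions. If $B_a\chi$ fails at $\mathcal X$, it fails at all supersets. If it holds, use the single test $(\neg\chi)$, with $h=0$.

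For $[\mathcal C]\chi$, take the tests for all conditions of $\mathcal C$ at $\mathcal X$. These suffice if $\mathcal C$ is not applicable at $\mathcal X$. Otherwise, let $e$ be the designated event that holds, and let $A$ be the set of edges leaving $e$ whose source conditions hold at $\mathcal X$. Add the tests for $\chi$ at $\mathcal X\cdot e$, each prefixed by $(\mathcal C,A)$. The bounds on number and size hold because $|\mathcal C|+|\chi|\le|\psi|$.

A prefixed test accepts a member of $\mathcal X$ iff the original accepts a member of $\mathcal X\cdot e$. This gives item 1. A root $\mathcal Z$ as in item 2 agrees with $\mathcal X$ on the conditions, and so determines the same $e$ and $A$. Hence $\mathcal Z\cdot e\supseteq\mathcal X\cdot e$, and no test for $\chi$ accepts a member of $\mathcal Z\cdot e$. By induction, these two roots agree on $\chi$. ∎

The next lemma is the central step. We consider the first moment at which an accepting run deletes a leaf, and construct a transversal that reaches the same set at the same moment.

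**Lemma 5.10.** *Suppose that at most $s$ tests, each of size at most $s$, together accept exactly the subsets of $U$ that are not transversals. Then $10s^3\ge q$.*

*Proof.* Assume that $10s^3<q$.

*Step 1: first deletions.* An *exit* is a triple $j=(\rho,i,\varepsilon)$, where $\rho$ is one of the tests and $\varepsilon$ is an edge in its set $A_i$. There are at most $s^2$ exits. We define a partial map $\delta_j$ on subsets of $U$. It is defined at $X$ iff each of $A_1,\dots,A_{i-1}$ contains an edge taking $X$ to itself, and $\varepsilon$ takes $X$ to a proper subset. That subset is $\delta_j(X)$.

For a test $\rho$ and a set $X$, form $K_\rho(X)\subseteq X$ as follows. Take the sets given by Lemma 5.7 at $X$ for the final formula of $\rho$ and for all conditions of its event models. For each event $f$ of these models with $X\cdot f\ne X$, add one element of $X\setminus(X\cdot f)$. Then $|K_\rho(X)|\le2s$.

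If $K_\rho(X)\subseteq Z\subseteq X$, then $Z$ and $X$ agree on all these formulas. Thus $Z\cdot f=Z\cap(X\cdot f)$, and the added elements ensure that $Z\cdot f=Z$ iff $X\cdot f=X$. We obtain:

> (∗) Let $K_\rho(X)\subseteq Z\subseteq X$. Then $\rho$ has a constant accepting run on $Z$ iff it has one on $X$. For every exit $j$ of $\rho$, $\delta_j(Z)$ is defined iff $\delta_j(X)$ is, and in that case $\delta_j(Z)=Z\cap\delta_j(X)$.

*Step 2: choosing a set.* Put $N=q^5$ and $m=q^2$. Call $X\subseteq U$ *rich* if $|X|=m$ and $X$ meets every $T_\lambda$ and every nonempty $T_\lambda\setminus T_\kappa$. There are $2^{O(n)}$ sets to meet. By Lemma 5.4(3), a uniformly random $m$-element set misses any given one with probability at most $(1-1/(2q))^m\le \exp(-q/2)$. For large $n$, at least half of all $m$-element sets are therefore rich.

For an exit $j$ and a set $Z$, define
$$L_j(Z)=\bigcup\{X\setminus Z: X\text{ is rich and }\delta_j(X)=Z\}.$$
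We count the rich sets $X$ for which $Z=\delta_j(X)$ is defined and $|L_j(Z)|<q^2$. Such an $X$ is determined by $Z$, which has $m-i$ elements for some $i\ge1$, together with $i$ elements of $L_j(Z)$. Their number is at most
$$\sum_{i=1}^m\binom N{m-i}q^{2i}\le\binom Nm\sum_{i\ge1}\Big(\frac{mq^2}{N-m}\Big)^i\le\binom Nm\sum_{i\ge1}\Big(\frac2q\Big)^i\le\frac4q\binom Nm.$$
Since $4s^2/q<1/2$, some rich $X$ is counted for no exit. Fix it.

Call $j$ *active* if $\delta_j(X)$ is defined, and then write $L_j=L_j(\delta_j(X))$. We have $|L_j|\ge q^2$. For each active $j$ and each $u\in L_j$, fix a rich set $X_{j,u}$ with
$$\delta_j(X_{j,u})=\delta_j(X)\qquad\text{and}\qquad u\in X_{j,u}\setminus\delta_j(X).$$

*Step 3: choosing a key.* We claim that some key $\kappa$ satisfies both of the following.

- (a) $T_\kappa\cap K_\rho(X)=\emptyset$ for every test $\rho$.
- (b) For every active exit $j$, with test $\rho$, some $u\in L_j\cap T_\kappa$ has $T_\kappa\cap K_\rho(X_{j,u})\subseteq\{u\}$.

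Choose $\kappa$ uniformly and use Lemma 5.4(2). Condition (a) fails with probability at most $2s^2/q$.

For (b), fix an active $j$ and put $\mu=|L_j|/q\ge q$. The variable $|L_j\cap T_\kappa|$ has mean $\mu$. Its variance is at most $\mu$, since the covariances of its indicator summands are nonpositive. By Chebyshev's inequality, it is at most $\mu/2$ with probability at most $4/q$.

Call $u\in L_j\cap T_\kappa$ *spoiled* if $T_\kappa$ contains an element of $K_\rho(X_{j,u})$ other than $u$. The expected number of spoiled elements is at most $2s|L_j|/q^2=2s\mu/q$. By Markov's inequality, there are at least $\mu/2$ of them with probability at most $4s/q$. Outside these two events, $L_j\cap T_\kappa$ has an unspoiled element.

Altogether, (a) or (b) fails with probability at most
$$\frac{2s^2}q+s^2\Big(\frac4q+\frac{4s}q\Big)\le\frac{10s^3}q<1.$$
Fix a key satisfying both.

*Step 4: an accepted transversal.* The set $Z=X\setminus T_\kappa$ is not a transversal, so some test $\rho$ has an accepting run on it. By (a), statement (∗) applies to $Z$ and $X$. The run cannot be constant, since $\rho$ would then accept the transversal $X$. Its first deletion determines an exit $j$ of $\rho$. By (∗), this exit is active and
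$$\delta_j(Z)=\delta_j(X)\setminus T_\kappa.$$

Take $u$ from (b), and put $Z'=(X_{j,u}\setminus T_\kappa)\cup\{u\}$. Then $K_\rho(X_{j,u})\subseteq Z'\subseteq X_{j,u}$. Using (∗) and $u\notin\delta_j(X)$, we get
$$\delta_j(Z')=Z'\cap\delta_j(X_{j,u})=\delta_j(X)\setminus T_\kappa=\delta_j(Z).$$
So a run on $Z'$ can stay constant until exit $j$, move to $\delta_j(Z)$, and continue as the accepting run on $Z$. Hence $\rho$ accepts $Z'$.

But $Z'$ is a transversal. It meets $T_\kappa$ in $u$. If $T_\lambda\ne T_\kappa$, then $T_\lambda\setminus T_\kappa$ is nonempty by Lemma 5.4(3), so the rich set $X_{j,u}$ meets it, and therefore $Z'$ does too. This is a contradiction. ∎

**Theorem 5.11 (Exponential Succinctness of Formulas).** *The one-agent formula $\theta_n=[\mathcal G_n]B_a\hat B_a\top$ has size $O(n)$. For all sufficiently large $n$, every formula of $\mathcal L_C$ equivalent to it over arbitrary Kripke models has size at least $(2^n/10)^{1/3}$. There is an equivalent formula in $\mathcal L_C$ of size $2^{O(n)}$.*

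*Proof.* Let $\psi\in\mathcal L_C$ be equivalent to $\theta_n$. Let $\mathcal X$ be the family of all transversals, and take the tests given by Lemma 5.9 for $\psi$ and $\mathcal X$. They accept no transversal. If $Z$ is not a transversal, then $\mathcal X\cup\{Z\}$ and $\mathcal X$ disagree on $\psi$, by Lemma 5.6. Some test therefore accepts a member of $\mathcal X\cup\{Z\}$, and this member must be $Z$. Lemma 5.10 now gives $10|\psi|^3\ge2^n$.

For the upper bound, write out the standard event model induced by $\mathcal G_n$. Its events are consistent conjunctions over $O(n)$ atoms, so its size is $2^{O(n)}$. ∎

In particular, the lower bound holds for generalized arrow update logic and for DEL with standard event models, both being fragments of $\mathcal L_C$.

## 6 Related and Future Work

The closest succinctness results use standard event models as the competitor. Exponential savings over them are known for arrow updates [8, 12], for the program-based descriptions of Charrier and Schwarzentruber [6], for syntactic event models [2], and for edge-conditioned event models [3]. Proposition 5.3 replaces this competitor by sequences of edge-conditioned models, and Theorem 5.11 by arbitrary formulas built from them. The latter kind of comparison is the one Lutz [15] used to separate public announcement logic from static epistemic logic.

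Concerning complexity, Bolander et al. [5] showed that satisfiability for all-or-nothing attention is no harder than for public announcements. Theorem 4.3 shows that selective attention keeps this property over arbitrary models, but reaches NEXPTIME over the usual models of belief. DEL with nondeterministic choice is also NEXPTIME-complete [1], but our reduction uses no choice operator. It uses attention to quantify over the worlds that agree on selected atoms, an operation studied by Grossi, Lorini and Schwarzentruber [9] as a ceteris paribus modality.

We have not treated the default values of [2]. The axiom proposed there has the same disjunctive form as the one in Example 4.1 and also needs repair.

The proof of Theorem 5.11 depends on three features of its setting. It uses worlds without successors, so it does not apply to equivalence over KD45 or S5 alone. Postconditions would let a middle world store a key without losing leaves. Nondeterministic choice would invalidate the bound on the number of tests in Lemma 5.9. We leave the corresponding succinctness questions open.
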